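# Swap-Learner: Doubly Robust and Minimax-Optimal Ranking of Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment is scarce, a decision-maker needs to know the order of the treatment effects. Arno et al. (2026) gave a pairwise loss for this task and proved that it is Neyman-orthogonal. That guarantee is infinitesimal, and the loss is minimized by a rescaled copy of the conditional average treatment effect (CATE), so magnitudes must still be learned. We introduce *Swap-Learner*, whose loss is orthogonal at every score, is exactly doubly robust, and is minimized by precisely the order-preserving scores whenever the model class contains one. We measure the ranking error of a score by the $L_1$ distance from the CATE to the monotone functions of that score. If the class contains a correct score and induces at most $M$ orderings of $n$ individuals, Swap-Learner has error $O(\sqrt{\log (2M)/n}+\varepsilon_e\varepsilon_\mu)$. Here $\varepsilon_e$ and $\varepsilon_\mu$ are the $L_2$ errors of the nuisance estimates. No smoothness, margin or design condition is needed, and the rate is minimax optimal. In the same model and norm, the CATE can require error $n^{-1/3}$. We also show that every order-consistent loss that is linear in the doubly robust score, including concordance and AUTOC, can incur error of order $\sqrt{\varepsilon_e\varepsilon_\mu}$.

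## 1. Introduction

Allocating a scarce treatment means deciding who comes first. A score that sorts individuals by benefit is enough for this purpose, whatever its scale.

**Examples.** *A hospital network distributes one triage score, and each hospital fills its own beds from the top of its own list. A retailer uses one targeting score in regions with separate budgets. In both cases the score must order people correctly within groups that were unknown when it was trained.*

Arno et al. (2026) proposed *Rank-Learner* for learning such a score from observational data. Their main theorem states that a corrected pairwise logistic loss is Neyman-orthogonal. They also show that the loss is minimized at $\tau/\kappa$ plus a constant, where $\tau$ is the CATE and $\kappa$ is a smoothing parameter.

Three questions remain. How much can nuisance errors of a given size damage the ranking? Is it enough for the model class to contain *some* correct score? Can the ordering be learned faster than the CATE?

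We answer these questions for the ranking error

$$R(g)=\inf_{h\text{ nondecreasing}}\mathbb E\,\big|\tau(X)-h(g(X))\big| .$$

This quantity equals the worst regret from following $g$ under group-specific budgets. It might seem that $R$ cannot be estimated without estimating the monotone link $h$, at a cost of $n^{-1/3}$. Our main observation is that any two orderings determine a single set of disjoint pairs that measures their disagreement exactly, *for all links at once*. Summing differences of doubly robust scores over these pairs gives the loss behind Swap-Learner.

Our **contributions** are as follows. **(1)** We construct a ranking loss that strengthens both conclusions of Arno et al.: its nuisance bias is bounded by a product of errors, and its minimizers are all the order-preserving scores (Theorems 5.4 and 5.5). **(2)** We prove a distribution-free root-$n$ oracle inequality and a matching lower bound, which together show that ranking is strictly easier than CATE estimation (Theorems 6.1 and 7.1). **(3)** We prove that no loss linear in the doubly robust score is this robust (Theorem 5.1).

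## 2. Related work

**Ranking of treatment effects.** Kamran et al. (2024) and Vanderschueren et al. (2024) train rankers on estimated effects or pseudo outcomes. Arno et al. (2026) add orthogonality, and Yang et al. (2026) extend their two theorems to censored outcomes, again at fixed $\kappa$. Earlier, Fan et al. (2017) maximized a concordance criterion, which has a doubly robust version, and obtained root-$n$ estimation of a linear index under smoothness conditions. Yadlowsky et al. (2025) study rank-weighted average treatment effects (RATEs), such as the area under the targeting operator characteristic (AUTOC) and the Qini coefficient. Root-$n$ bounds are known for policy regret (Athey & Wager, 2021) and for pairwise ranking risk (Clémençon et al., 2008). Section 3 shows that $R$ can be as large as the square root of the policy regret.

**Unknown monotone links.** In the monotone single-index model, least squares estimates the regression function at rate $n^{-1/3}$ (Balabdaoui, Durot & Jankowski, 2019). Root-$n$ estimation of the index is known under regularity of the link and design (Balabdaoui, Groeneboom & Hendrickx, 2019). Van der Laan et al. (2023) fit a monotone link to doubly robust scores. For permuted isotonic matrices, the permutation can be easier to recover than the matrix (Pilliat et al., 2023).

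**Tools we build on.** Berman et al. (2014) describe the $L_1$ distance to monotonicity through thresholds and matchings. Our witness is an instance of the greedy construction for submodular functions (Edmonds, 1970; Lovász, 1983). Using one test function per pair of candidates, and the resulting factor 3, come from minimum-distance density estimation (Yatracos, 1985; Devroye & Lugosi, 2001). Our lower bound uses the structure-agnostic model of Balakrishnan et al. (2023) and Jin & Syrgkanis (2025), with random signs in the manner of Robins & Ritov (1997).

**Research gap.** To our knowledge, no earlier method controls $R$ at the parametric rate without regularity conditions. Table 1 compares the robustness of the available losses.

| Loss | Orthogonal | Doubly robust | Order-invariant | Worst-case ranking error |
|---|---|---|---|---|
| Rank-Learner | ✓ | ✗ | ✗ | positive even at $\varepsilon=0$ (Prop. 4.1) |
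| Concordance, Qini, AUTOC | ✓ | ✓ | ✓ | $\gtrsim\varepsilon$ (Thm. 5.1) |
| Isotonic least squares | ✓ | ✓ | ✓ | $\gtrsim\varepsilon$ (Prop. 5.2) |
| **Swap loss** | ✓ | ✓ | ✓ | $\lesssim\varepsilon^2$ (Thm. 5.5) |

*Table 1. Population losses built from doubly robust scores. The last column assumes nuisance errors at most $\varepsilon$ in $L_2$ and a class that contains a correct score.*

## 3. Problem setup

**Data.** We observe i.i.d. copies of $W=(X,T,Y)$, with covariates $X$ and treatment $T\in\{0,1\}$. The potential outcomes $Y(0),Y(1)$ are square-integrable, and $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. Norms refer to the law of $X$. Suprema over function classes are assumed measurable.

**Identification.** Write $e^0(x)=\mathbb P(T=1\mid X=x)$ and $\mu_t^0(x)=\mathbb E[Y\mid T=t,X=x]$, and let $\eta^0=(\mu_1^0,\mu_0^0,e^0)$.

**Assumption 3.1.** $Y=Y(T)$; each $Y(t)$ is independent of $T$ given $X$; and $c\le e^0\le1-c$ for some $c\in(0,1/2]$.

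Then $\tau=\mu_1^0-\mu_0^0$. A working nuisance $\eta=(\mu_1,\mu_0,e)$ always has $\mu_t\in L_2$ and $c\le e\le 1-c$. It has *errors* $(\varepsilon_e,\varepsilon_\mu)$ if $\|e-e^0\|_2\le\varepsilon_e$ and $\|\mu_t-\mu_t^0\|_2\le\varepsilon_\mu$ for both $t$.

**Objective.** A score is a measurable real function $g$ of the covariates. It is *order-preserving* if, for independent $X,X'$, almost surely $\tau(X)>\tau(X')$ implies $g(X)>g(X')$. Ties are allowed. Define

$$K_g=\{h\circ g: h\text{ bounded and nondecreasing}\},\qquad \operatorname{dist}_g(v)=\inf_{u\in K_g}\|v-u\|_1 .$$

The ranking error is $R(g)=\operatorname{dist}_g(\tau)$. For a class $\mathcal G$ of scores, let $R^*=\inf_{g\in\mathcal G}R(g)$.

To interpret $R$, split the population into finitely many *sites*. Sites and binary policies may depend on $X$ and on independent randomization. A policy $\pi$ *follows* $g$ if each site has a threshold such that $\pi=1$ where $g$ is above it and $\pi=0$ where $g$ is below it. Its *regret* is the supremum of $\mathbb E[\tau(\pi'-\pi)]$ over policies $\pi'$ that treat the same fraction of every site.

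**Proposition 3.2 (Meaning of the ranking error).** *(i) $R(g)=0$ if and only if $g$ is order-preserving. (ii) $R(g)$ is the supremum of the regret over all splits into sites and all policies that follow $g$.*

*Proof.* See Appendix A.

**Relation to standard metrics.** Let $\operatorname{Reg}_q(g)$ be the regret of treating the top fraction $q$ of the whole population, with ties broken at random. The shortfall in mean policy value, or equivalently in the Qini coefficient, is $\bar R(g)=\int_0^1\operatorname{Reg}_q(g)\,dq$. By Proposition 3.2,

$$\bar R(g)\le\sup_q\operatorname{Reg}_q(g)\le R(g).\tag{1}$$

If $|\tau|\le1$, then also $\operatorname{Reg}_q\le2q$. The AUTOC shortfall $\int_0^1\operatorname{Reg}_q\,dq/q$ is then at most $R\,(1+\log(2/R))$.

The last inequality in (1) can be very loose. Let $X$ be uniform on $[0,1]$ and $\tau(x)=x$, and let $g$ reverse the order inside each of $k$ equal intervals. Then $\sup_q\operatorname{Reg}_q(g)=1/(4k^2)$, whereas $R(g)=1/(4k)$. A bound of order $n^{-1/2}$ on every population-wide regret is therefore compatible with $R\asymp n^{-1/4}$.

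## 4. Limits of first-order orthogonality

**The doubly robust score.** Following Robins et al. (1994) and Kennedy (2023), put

$$\phi_\eta(W)=\mu_1(X)-\mu_0(X)+\frac{T(Y-\mu_1(X))}{e(X)}-\frac{(1-T)(Y-\mu_0(X))}{1-e(X)} .$$

Conditioning on $X$ gives $\mathbb E[\phi_\eta\mid X]=\tau+b_\eta$, where

$$b_\eta=(e-e^0)\Big(\frac{\mu_1-\mu_1^0}{e}+\frac{\mu_0-\mu_0^0}{1-e}\Big),\qquad \|b_\eta\|_1\le\frac2c\,\varepsilon_e\varepsilon_\mu .\tag{2}$$

The bound is the Cauchy–Schwarz inequality.

**The Rank-Learner loss.** Let $\sigma$ be the logistic function and $\ell$ the binary cross-entropy. With $\tau_\eta=\mu_1-\mu_0$ and $z=(\tau_\eta(X)-\tau_\eta(X'))/\kappa$, the loss of Arno et al. is

$$\mathcal L^{\rm orth}(g,\eta)=\mathbb E\,\ell\Big(\sigma\big(g(X)-g(X')\big),\ \sigma(z)+\sigma'(z)\Big\{\frac{\phi_\eta(W)-\phi_\eta(W')}{\kappa}-z\Big\}\Big).$$

Their main theorem gives $D_\eta D_g\mathcal L^{\rm orth}(g^0,\eta^0)=0$ at a population minimizer $g^0$. It leaves room for two failures.

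**Proposition 4.1.** *For every $\kappa>0$:*

*(i) There are a distribution and a nuisance with $e=e^0$ for which $\mathcal L^{\rm orth}$ strictly prefers the reversed ordering to the correct one.*

*(ii) There is a distribution for which some linear score is order-preserving, but no minimizer of $\mathcal L^{\rm orth}(\cdot,\eta^0)$ over linear scores is.*

*Proof.* See Appendix E.

## 5. Doubly robust ranking of treatment effects

**Motivation.** We want a loss whose minimizer has ranking error of order $\varepsilon_e\varepsilon_\mu$ over any class that contains a correct score. We first rule out two natural candidates and then construct such a loss.

**Why linear losses are not enough.** Call a loss *linear* if, up to a term free of $g$,

$$\mathcal L(g,\eta)=a(g)-\mathbb E[w_g(X)\phi_\eta(W)],$$

where the number $a(g)$ and the integrable function $w_g$ depend only on $g$ and the law of $X$. Examples are the DR-learner's squared error, negative concordance $-\mathbb E[(\phi_\eta(W)-\phi_\eta(W'))\mathbf 1\{g(X)>g(X')\}]$, and negative RATEs. All of these are doubly robust by (2).

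Call a loss *order-consistent* if $R(g)=0<R(g')$ always implies $\mathcal L(g,\eta^0)<\mathcal L(g',\eta^0)$. A loss without this property can select a wrong score even at the true nuisances.

**Theorem 5.1 (Linear losses lose a square root).** *Let $X$ be uniform on $[0,1]$, let $\mathcal L$ be linear and order-consistent, and let $\varepsilon_e,\varepsilon_\mu\in(0,1/4]$. There are a distribution with $Y\in\{0,1\}$, a nuisance $\eta$ with errors $(\varepsilon_e,\varepsilon_\mu)$, and scores $g,g'$ such that*

$$R(g)=0,\qquad \mathcal L(g',\eta)<\mathcal L(g,\eta),\qquad R(g')\ge\sup_q\operatorname{Reg}_q(g')\ge\tfrac17\sqrt{\varepsilon_e\varepsilon_\mu}.$$

**Why fitting the link is not enough.** A nonlinear alternative is $\mathcal L^{\rm iso}(g,\eta)=\inf_{u\in K_g}\mathbb E(\phi_\eta(W)-u(X))^2$.

**Proposition 5.2.** *For every $\varepsilon\in(0,1/8]$ there are a distribution with $Y\in\{0,1\}$, a nuisance with errors $(\varepsilon,\varepsilon)$, and scores $g,g'$ with $R(g)=0$, $R(g')\ge\varepsilon/6$ and $\mathcal L^{\rm iso}(g',\eta)<\mathcal L^{\rm iso}(g,\eta)$.*

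*Proofs.* See Appendix E.

**A witness that does not depend on the link.** The following lemma shows that $\operatorname{dist}_g$ is linear on the monotone functions of any other score.

**Lemma 5.3 (Universal witness).** *For any law of $X$ and any scores $g,g'$, there is a function $f_{g,g'}$ with $|f_{g,g'}|\le1$ such that*

$$\mathbb E[f_{g,g'}\,v]\le\operatorname{dist}_g(v)\ \text{ for all }v\in L_1,\qquad \mathbb E[f_{g,g'}\,v]=\operatorname{dist}_g(v)\ \text{ for all }v\in K_{g'}.\tag{3}$$

*Proof.* See Appendix A.

Condition (3) involves only the covariate law and the two orderings. We fix one witness for each pair of orderings.

**The swap loss.** We charge $g$ the largest gain that a rival score in $\mathcal G$ can demonstrate against it.

**Theorem 5.4 (Orthogonality and double robustness).** *Define*

$$\mathcal L^{\rm swap}(g,\eta)=\sup_{g'\in\mathcal G}\mathbb E\big[f_{g,g'}(X)\,\phi_\eta(W)\big].$$

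*For every class $\mathcal G$, every score $g$, and every $\eta$ with errors $(\varepsilon_e,\varepsilon_\mu)$,*

$$\big|\mathcal L^{\rm swap}(g,\eta)-\mathcal L^{\rm swap}(g,\eta^0)\big|\le\|b_\eta\|_1\le\frac2c\,\varepsilon_e\varepsilon_\mu .\tag{4}$$

*In particular, $D_\eta\mathcal L^{\rm swap}(g,\eta^0)[\eta-\eta^0]=0$ for every $g$. The loss has no bias at all if $e=e^0$ or $(\mu_1,\mu_0)=(\mu_1^0,\mu_0^0)$.*

*Proof.* See Appendix B.

The nuisance derivative vanishes identically in $g$, so $D_gD_\eta\mathcal L^{\rm swap}(g,\eta^0)=0$ at every score. This is a form of universal orthogonality (Foster & Syrgkanis, 2023) that does not require the loss to be differentiable in $g$. We next identify what the loss measures.

**Theorem 5.5 (Minimizers of the swap loss).** *For every score $g$,*

$$R(g)-2R^*\le\mathcal L^{\rm swap}(g,\eta^0)\le R(g).\tag{5}$$

*If $\mathcal G$ contains an order-preserving score, then $\mathcal L^{\rm swap}(\cdot,\eta^0)=R$, and the minimizers are exactly the order-preserving scores. In general, any minimizer $\tilde g$ of $\mathcal L^{\rm swap}(\cdot,\eta)$ over $\mathcal G$ satisfies*

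$$R(\tilde g)\le3R^*+\frac4c\,\varepsilon_e\varepsilon_\mu .$$

*Proof.* See Appendix B.

**Intuition of the witness.** When concordance compares two scores, it weights each individual by the change in rank. Long, harmless moves among nearly tied individuals then accumulate bias, while a short, harmful move contributes little signal. The witness uses each individual at most once, so the bias stays within $\|b_\eta\|_1$. By (3), it still captures the entire ranking error when the rival is correct.

## 6. Swap-Learner: A two-stage learner with root-$n$ ranking error

**① Nuisance estimation.** Fit $\hat\eta$ by any method on an independent sample. All statements below are conditional on that sample. For the second-stage observations $W_1,\dots,W_n$, put $\hat\phi_i=\phi_{\hat\eta}(W_i)$.

**② Minimizing the swap loss.** Given $g$ and $g'$, list the indices as $i_1,\dots,i_n$ in decreasing order of $g'(X_i)$, with ties broken by index. For $k=0,\dots,n$, let

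$$m_k=\min_{t\in\mathbb R}\big|\{i_1,\dots,i_k\}\,\triangle\,\{i:g(X_i)>t\}\big|,$$

and set $\hat f^{g,g'}_{i_k}=m_k-m_{k-1}\in\{-1,0,1\}$. Choose $\hat g\in\mathcal G$ to minimize

$$\hat{\mathcal L}(g)=\max_{g'\in\mathcal G}\frac1n\sum_{i=1}^n\hat f_i^{g,g'}\hat\phi_i=\max_{g'\in\mathcal G}\frac1n\sum_{(i,j)\in\mathcal M(g,g')}(\hat\phi_i-\hat\phi_j).$$

Here $\mathcal M(g,g')$ pairs the $+1$ entries with the $-1$ entries. Appendix C shows that the pairs can be chosen so that the rival lists $i$ before $j$, while $g(X_i)\le g(X_j)$. These are the swaps that the rival proposes. The loss has no tuning parameter.

Passing from $k-1$ to $k$ lowers the count by one on an interval of thresholds and raises it by one elsewhere. A segment tree therefore computes each witness in $O(n\log n)$ time, and a finite class takes $O(|\mathcal G|^2n\log n)$.

**③ Inference.** New individuals are sorted by $\hat g(x)$.

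**Guarantee.** Let $M$ be the largest number of orderings, with ties allowed, that $\mathcal G$ induces on $n$ points.

**Theorem 6.1 (Oracle inequality).** *Suppose $Y,\hat\mu_0,\hat\mu_1$ take values in $[0,1]$ and $\hat\eta$ has errors $(\varepsilon_e,\varepsilon_\mu)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\hat g)\le3R^*+\frac4c\,\varepsilon_e\varepsilon_\mu+\frac{32}c\sqrt{\frac{\log(6M/\delta)}{n}} .$$

*If $R^*=0$, then on the same event*

$$\sup_{g\in\mathcal G}\big|\hat{\mathcal L}(g)-R(g)\big|\le\frac2c\,\varepsilon_e\varepsilon_\mu+\frac{22}c\sqrt{\frac{\log(6M/\delta)}{n}} .$$

*Proof.* See Appendix C.

For a finite class, $M\le|\mathcal G|$. If the sets $\{(x,x'):g(x)>g(x')\}$ have VC dimension $V$, Sauer's lemma gives $M\le(n^2+1)^V$. Linear scores on $\mathbb R^d$ have $V\le d$.

Thus, if $\tau(x)=h(\theta^\top x)$ with $h$ nondecreasing, the ranking error is $O(\sqrt{d\log n/n}+\varepsilon_e\varepsilon_\mu)$. The link may have jumps and flat parts, and the covariate law is arbitrary.

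## 7. Minimax optimality

**Setup.** Write $x=(z,s,s')\in\mathbb R^d\times[0,1]^2$. Consider the $2^d$ linear scores

$$\mathcal G_d=\{x\mapsto\omega^\top z+s:\ \omega\in\{-1,1\}^d\}$$

and the first-stage estimates $\hat e=\hat\mu_0=1/2$ and $\hat\mu_1=1/2+s/4$. Let $\mathcal P$ consist of all distributions with $Y\in\{0,1\}$ and $c=1/4$ under which $\mathcal G_d$ contains an order-preserving score and $\hat\eta$ has errors $(\varepsilon_e,\varepsilon_\mu)$.

**Theorem 7.1 (Minimax rates).** *Let $n,d\ge1$ and $\varepsilon_e,\varepsilon_\mu\in[0,1]$, and put*

$$r=\min\{\varepsilon_\mu,\sqrt{d/n}\}+\varepsilon_e\varepsilon_\mu .$$

*There is a universal constant $C$ such that*

$$\frac r{160}\le\inf_{\tilde g}\sup_{\mathcal P}\mathbb E\,\bar R(\tilde g)\le\inf_{\tilde g}\sup_{\mathcal P}\mathbb E\,R(\tilde g)\le Cr ,$$

*whereas*

$$\inf_{\tilde\tau}\sup_{\mathcal P}\mathbb E\|\tilde\tau-\tau\|_1\ge\frac1{50}\min\{\varepsilon_\mu,n^{-1/3}\}.$$

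*The infima range over all estimators, including those with output outside $\mathcal G_d$.*

*Proof.* See Appendix D.

**Sharpness.** Swap-Learner attains $r$ whenever $\varepsilon_\mu\ge\sqrt{d/n}$. In the remaining case, the first stage alone attains it. Since $\log|\mathcal G_d|=d\log2$, the bounds match without a logarithmic gap. The lower bound holds even for the weakest metric in (1), so one learner is optimal for all three.

**Ranking is easier than estimation.** Fix $d$ and take the usual requirement $\varepsilon_e=\varepsilon_\mu=n^{-1/4}$. The minimax ranking error is then of order $n^{-1/2}$. Every CATE estimator has worst-case error at least of order $n^{-1/3}$ in the same norm. By Theorem 5.1, these nuisance errors can drive an order-consistent linear loss to a ranking error of order $n^{-1/4}$, even with unlimited second-stage data.

## 8. Conclusion

The swap loss upgrades first-order orthogonality to an exact product bound and requires only that the model class contain the right ordering. Its empirical minimizer learns that ordering at the minimax rate, which is faster than the rate for the CATE.

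The loss is not smooth, and we do not give an efficient optimizer for large classes such as neural networks. For the class of all linear scores, our bounds differ by a factor $\sqrt{\log n}$. We do not claim that the factor 3 is optimal, and we do not study the faster rates that margin conditions may allow.

## Appendix A. The ranking error and its witness

Sections A.1 and A.2 hold on any probability space. Since $K_g$ is a convex cone containing the constants, $\operatorname{dist}_g$ is sublinear, 1-Lipschitz on $L_1$, and unchanged by adding constants.

The *upper sets* of $g$ are the sets $\{g>t\}$ and $\{g\ge t\}$ with $t\in[-\infty,\infty]$. Let $\mathcal U_g$ denote their collection, and put

$$F_g(S)=\inf_{U\in\mathcal U_g}\mathbb P(S\triangle U).$$

Then $|F_g(S)-F_g(S')|\le\mathbb P(S\triangle S')$. In particular, $\lambda\mapsto F_g(\{v>\lambda\})$ is right-continuous.

### A.1 Decomposition into thresholds

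The next identity appears in Berman et al. (2014) for finite domains. We prove the version that we need.

**Lemma A.1.** *For bounded $v$, $\operatorname{dist}_g(v)=\int_{\mathbb R}F_g(\{v>\lambda\})\,d\lambda$.*

*Proof.* For $u\in K_g$, every set $\{u>\lambda\}$ lies in $\mathcal U_g$. Hence

$$\|v-u\|_1=\int\mathbb P(\{v>\lambda\}\triangle\{u>\lambda\})\,d\lambda\ge\int F_g(\{v>\lambda\})\,d\lambda .$$

For the converse, fix $\rho>0$ and $\theta\in[0,\rho)$, and round $v$ up to the grid $\theta+\rho\mathbb Z$. The result is a constant plus a finite sum of terms $\rho\mathbf 1\{v>\theta+k\rho\}$. Indicators of upper sets lie in $K_g$, so $\operatorname{dist}_g(\mathbf 1_S)\le F_g(S)$. Sublinearity gives

$$\operatorname{dist}_g(v)\le\rho+\rho\sum_{k\in\mathbb Z}F_g(\{v>\theta+k\rho\}).$$

Average over $\theta$ and let $\rho\to0$. ∎

### A.2 Proof of Lemma 5.3

**Construction.** Let $v_0=\arctan g'$. By the Hahn–Banach theorem, there is a linear functional on $L_1$ that is dominated by $\operatorname{dist}_g$ and equals it at $v_0$. Since $\operatorname{dist}_g\le\|\cdot\|_1$, this functional has the form $v\mapsto\mathbb E[fv]$ with $|f|\le1$. This proves the inequality in (3). Taking $v=\pm1$ shows that $\mathbb Ef=0$.

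**Equality on all of $K_{g'}$.** Put $\Gamma(S)=F_g(S)-\mathbb E[f\mathbf 1_S]$. Then $\Gamma\ge0$ and $|\Gamma(S)-\Gamma(S')|\le2\,\mathbb P(S\triangle S')$. For bounded $v$, Lemma A.1, Fubini's theorem and $\mathbb Ef=0$ give

$$\operatorname{dist}_g(v)-\mathbb E[fv]=\int\Gamma(\{v>\lambda\})\,d\lambda .\tag{6}$$

At $v=v_0$ the left side is zero. The integrand is nonnegative and right-continuous, so it vanishes everywhere. Thus $\Gamma(\{g'>t\})=0$ for all $t$. Since $\{g'\ge t\}=\bigcap_k\{g'>t-1/k\}$ for finite $t$, $\Gamma$ vanishes on all of $\mathcal U_{g'}$.

For $v\in K_{g'}$, every set $\{v>\lambda\}$ lies in $\mathcal U_{g'}$. Hence (6) is zero. ∎

### A.3 Proof of Proposition 3.2

**Part (i).** If $R(g)=0$, some sequence in $K_g$ converges to $\tau$ almost surely. On the set of convergence, $g(x)\le g(x')$ implies $\tau(x)\le\tau(x')$. So $g$ is order-preserving.

Conversely, let $g$ be order-preserving and suppose $0<\mathbb P(\tau>\lambda)<1$. Let $t$ be the essential infimum of $g$ on $\{\tau>\lambda\}$. Then $g\le t$ almost surely on $\{\tau\le\lambda\}$, and $\{g=t\}$ cannot have positive mass in both sets. Hence $F_g(\{\tau>\lambda\})=0$. This also holds when $\mathbb P(\tau>\lambda)\in\{0,1\}$. Apply Lemma A.1 to truncations of $\tau$ and pass to the limit.

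**Part (ii), upper bound.** Let $\pi$ follow $g$, let $\pi'$ treat the same fraction of each site, and let $u=h\circ g\in K_g$. In a site with threshold $t$, we have $(u-h(t))(\pi'-\pi)\le0$ pointwise, and $\pi'-\pi$ has mean zero. Therefore $\mathbb E[u(\pi'-\pi)]\le0$, which gives $\mathbb E[\tau(\pi'-\pi)]\le\|\tau-u\|_1$.

**Part (ii), lower bound.** Assume $R(g)>0$. Hahn–Banach at $\tau$ gives $f$ with $|f|\le1$, $\mathbb E[f\tau]=R(g)$, and $\mathbb E[fu]\le0$ for all $u\in K_g$. Use the randomization to form disjoint events $A$ and $B$ whose conditional probabilities given $X$ are $f_+$ and $f_-$.

Taking $u$ constant shows that $\mathbb P(A)=\mathbb P(B)$. Taking $u=\mathbf 1\{g>t\}$ shows that $g$ is stochastically smaller on $A$ than on $B$.

Cut each event into $k$ slices of equal mass in increasing order of $g$, with ties broken at random. Call them $A_1,\dots,A_k$ and $B_1,\dots,B_k$. By comparison of quantiles, the values of $g$ on $A_j$ are at most its values on $B_{j+1}$. Take the sites $A_j\cup B_{j+1}$ for $j<k$, and one further site in which nobody is treated. Treating the $B$-slices follows $g$. Treating the $A$-slices instead gains

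$$R(g)-\mathbb E[\tau\mathbf 1_{A_k}]+\mathbb E[\tau\mathbf 1_{B_1}],$$

which tends to $R(g)$ as $k\to\infty$. ∎

## Appendix B. Robustness and minimizers of the swap loss

**Proof of Theorem 5.4.** For every $g'$, we have $\mathbb E[f_{g,g'}(\phi_\eta-\phi_{\eta^0})]=\mathbb E[f_{g,g'}b_\eta]$. This is at most $\|b_\eta\|_1$ in absolute value. Taking suprema and using (2) gives (4).

For $s\in[0,1]$, the nuisance $\eta^0+s(\eta-\eta^0)$ has errors $(s\varepsilon_e,s\varepsilon_\mu)$. The loss therefore changes by $O(s^2)$ along this path, and its derivative at $s=0$ vanishes. Finally, $b_\eta=0$ in both of the stated cases. ∎

**Proof of Theorem 5.5.** The inequality in (3) with $v=\tau$ gives the upper bound in (5). For $g'\in\mathcal G$ and $u\in K_{g'}$, the equality in (3) gives

$$\mathbb E[f_{g,g'}\tau]\ge\operatorname{dist}_g(u)-\|\tau-u\|_1\ge R(g)-2\|\tau-u\|_1 .$$

Optimizing over $u$ and $g'$ proves the lower bound. The description of the minimizers follows from Proposition 3.2(i).

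For any $g\in\mathcal G$, (4) and (5) give

$$R(\tilde g)-2R^*-\|b_\eta\|_1\le\mathcal L^{\rm swap}(\tilde g,\eta)\le\mathcal L^{\rm swap}(g,\eta)\le R(g)+\|b_\eta\|_1 .$$

Take the infimum over $g$ and apply (2). ∎

## Appendix C. Proof of the oracle inequality

**The empirical witness.** Apply Lemma 5.3 to the uniform law on $\{1,\dots,n\}$, with the score $i\mapsto g(X_i)$ and the tie-broken ranks of $g'$. The indicator of $\{i_1,\dots,i_k\}$ is monotone in those ranks. By (3) and Lemma A.1, the witness sums to $m_k$ over this set. It therefore equals $\hat f^{g,g'}$. Every nondecreasing function of $g'$ is also monotone in the tie-broken ranks, so (3) holds on the sample.

**The matching.** The entries of $\hat f^{g,g'}$ sum to zero, and they sum to at most zero on each upper set of $g$. Sort the $+1$ entries and the $-1$ entries by $g$ and pair them in order. Each resulting pair $(i,j)$ has $g(X_i)\le g(X_j)$. Every submatching then also satisfies the inequality in (3). If the rival listed $j$ before $i$ in some pair, deleting that pair would increase the inner product with the rival's rank vector. This would contradict the equality in (3).

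**Error decomposition.** Let $R_n(g)$ be the ranking error of $g$ under the empirical covariate law $\mathbb P_n$. Write $b=b_{\hat\eta}$ and define

$$E_1=\max_{g,g'\in\mathcal G}\Big|\frac1n\sum_i\hat f_i^{g,g'}\big(\hat\phi_i-\tau(X_i)-b(X_i)\big)\Big|,\qquad E_2=\frac1n\sum_i|b(X_i)|,\qquad E_3=\sup_{g\in\mathcal G}|R_n(g)-R(g)| .$$

The proof of (5) applies under $\mathbb P_n$ and gives

$$R_n(g)-2\inf_{\mathcal G}R_n\le\max_{g'\in\mathcal G}\frac1n\sum_i\hat f_i^{g,g'}\tau(X_i)\le R_n(g).$$

Hence, for all $g\in\mathcal G$,

$$R(g)-2R^*-E_1-E_2-3E_3\le\hat{\mathcal L}(g)\le R(g)+E_1+E_2+E_3 .\tag{7}$$

Put $\Lambda=\sqrt{\log(6M/\delta)/n}$.

**Bounding $E_1$.** If $T=1$, then $\phi_{\hat\eta}=Y/\hat e-(1/\hat e-1)\hat\mu_1-\hat\mu_0$ lies in $[-1/\hat e,1/\hat e]$. The case $T=0$ is symmetric, so $|\hat\phi_i|\le1/c$. Given the covariates, there are at most $M^2$ fixed witness vectors, and the summands in $E_1$ are independent and centered. Hoeffding's inequality gives

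$$\mathbb P(E_1>2\Lambda/c)\le2M^2\exp(-2n\Lambda^2)\le\delta/3 .$$

**Bounding $E_2$.** We have $|b|\le1/c+1\le2/c$. Hoeffding's inequality gives

$$\mathbb P(E_2>\|b\|_1+2\Lambda/c)\le\exp(-2n\Lambda^2)\le\delta/3 .$$

**Bounding $E_3$.** Let $S_\lambda=\{\tau>\lambda\}$. Since $|\tau|\le1$, Lemma A.1 gives

$$E_3\le\int_{-1}^1\ \sup_{g\in\mathcal G,\,U\in\mathcal U_g}\big|(\mathbb P_n-\mathbb P)(S_\lambda\triangle U)\big|\,d\lambda .$$

Let $\xi_i$ be independent uniform signs. By symmetrization, the mean of the integrand is at most $\frac2n\mathbb E\sup_{g,U}|\sum_i\xi_i\mathbf 1_{S_\lambda\triangle U}(X_i)|$. Write

$$\mathbf 1_{S_\lambda\triangle U}=\mathbf 1_{S_\lambda}+(1-2\cdot\mathbf 1_{S_\lambda})\mathbf 1_U .$$

The first term contributes at most $\sqrt n$ to the expected supremum. Given the covariates and one ordering, the sums arising from the second term are partial sums of a simple random walk $Z_k$. Lévy's maximal inequality gives $\mathbb E\exp(\theta\max_k|Z_k|)\le4\exp(n\theta^2/2)$ for $\theta>0$. The expected maximum over at most $M$ orderings is therefore at most $\sqrt{2n\log(4M)}$. Thus

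$$\mathbb EE_3\le\frac{4\big(1+\sqrt{2\log(4M)}\big)}{\sqrt n}\le10\Lambda .$$

By Lemma A.1, changing one observation changes $E_3$ by at most $2/n$. McDiarmid's inequality gives $\mathbb P(E_3>12\Lambda)\le\exp(-2n\Lambda^2)\le\delta/3$. Also $12\le6/c$.

**Conclusion.** With probability at least $1-\delta$, (7) becomes

$$R(g)-2R^*-\|b\|_1-22\Lambda/c\le\hat{\mathcal L}(g)\le R(g)+\|b\|_1+10\Lambda/c\qquad\text{for all }g\in\mathcal G .$$

With (2), this proves the second claim of Theorem 6.1. The first follows from $\hat{\mathcal L}(\hat g)\le\hat{\mathcal L}(g)$ by taking the infimum over $g$. ∎

## Appendix D. Proof of the minimax rates

**Upper bound.** If $\varepsilon_\mu\le\sqrt{d/n}$, use the score $\hat\mu_1-\hat\mu_0$, which has $R\le2\varepsilon_\mu$. Otherwise integrate the tail bound of Theorem 6.1 with $M\le2^d$. The middle inequality of Theorem 7.1 is (1).

**A common reduction.** Let $s=0$, let $s'$ be uniform, and independently let $z$ be uniform on the $2d$ signed coordinate vectors $\pm z^{(j)}$. Suppose $\tau=a\,\omega^\top z$ with $a\ge0$. Then $\mathcal G_d$ contains an order-preserving score.

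For any score $g$, let $p_g(x)\in[0,1]$ be the probability that $x$ is treated under the top-$q$ rule, averaged over $q\in[0,1]$. Put

$$\Delta_j(g)=\mathbb E[p_g\mid z=z^{(j)}]-\mathbb E[p_g\mid z=-z^{(j)}]\in[-1,1].$$

This depends only on $g$ and the fixed covariate law. The best gain at budget $q$ is $a\min\{q,1-q\}$, so

$$\bar R(g)=\frac a4-\frac a{2d}\sum_j\omega_j\Delta_j(g).$$

Consider a prior on such distributions under which each $\omega_j$ is uniform. Suppose the laws of the data given $\omega_j=1$ and $\omega_j=-1$ are within total variation $1/4$ for every $j$. Then $\mathbb E[\omega_j\Delta_j(\tilde g)]\le1/4$ for every estimator, and hence

$$\mathbb E\,\bar R(\tilde g)\ge a/8 .\tag{8}$$

We will use $\mathrm{KL}(\mathrm{Ber}(p),\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))\le6(p-q)^2$ for $q\in[1/4,3/4]$. By Pinsker's inequality, a divergence of at most $1/8$ implies total variation at most $1/4$.

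**The sampling term.** Take $a=\frac1{10}\min\{\varepsilon_\mu,\sqrt{d/n}\}$, $e^0=\mu_0^0=1/2$ and $\mu_1^0=1/2+a\,\omega^\top z$, with $\omega$ uniform. These distributions lie in $\mathcal P$. Flipping one coordinate of $\omega$ gives an $n$-sample divergence of at most

$$n\cdot\frac1{2d}\cdot6(2a)^2\le\frac18 .$$

Averaging over the other coordinates does not increase total variation, so (8) applies.

**The nuisance term.** Let $\omega=\pm(1,\dots,1)$ with equal probability. Cut $[0,1]$ into $2n^2$ equal intervals, and let $\zeta=\zeta(s')$ be an independent uniform sign on each. Set

$$e^0=\frac12+\frac{\varepsilon_e}4\zeta,\qquad \mu_t^0=\frac12+\frac{\varepsilon_\mu}4\,\omega^\top z\,\Big(\big(t-\tfrac12\big)\varepsilon_e-\zeta\Big).$$

Then $\tau=a\,\omega^\top z$ with $a=\varepsilon_e\varepsilon_\mu/4$. Since $|e^0-\frac12|\le\varepsilon_e/4$ and $|\mu_t^0-\frac12|\le3\varepsilon_\mu/8$, every realization lies in $\mathcal P$. For both values of $t$,

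$$\mathbb E_\zeta\Big[\Big(\frac12+(2t-1)\frac{\varepsilon_e}4\zeta\Big)\Big(\big(t-\tfrac12\big)\varepsilon_e-\zeta\Big)\Big]=0 .$$

After averaging over $\zeta$, the pair $(T,Y)$ is therefore uniform on $\{0,1\}^2$ given $X$, whatever $\omega$ is.

If the $n$ values of $s'$ fall in distinct intervals, their signs are independent. The conditional law of the sample then does not depend on $\omega$. A collision has probability at most $\binom n2/(2n^2)\le1/4$, so (8) applies again.

The larger of the two lower bounds is at least $r/160$.

**Estimating the CATE.** Now let $z=0$ and $s'=0$, let $s$ be uniform, and let $e^0=\mu_0^0=1/2$. Put $k=\lceil n^{1/3}\rceil$ and $a=\frac18\min\{\varepsilon_\mu,1/k\}$. Let $\psi_j$ be the symmetric tent of height one on $I_j=[(j-1)/k,j/k]$. For $\nu\in\{-1,1\}^k$, set

$$\tau_\nu(s)=\frac s4+a\sum_j\nu_j\psi_j(s).$$

Since $2ka\le1/4$, each $\tau_\nu$ is nondecreasing with values in $[0,1/4]$. These distributions lie in $\mathcal P$. Flipping $\nu_j$ gives a divergence of at most

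$$\frac n2\cdot6(2a)^2\int\psi_j^2=\frac{4na^2}k\le\frac1{16}.$$

The two versions of $\tau$ differ by $a/k$ in $L_1(I_j)$. The average error of any estimator on $I_j$ is thus at least $\frac12\cdot\frac ak\cdot\frac34$. Summing over $j$ gives $3a/8$. Since $k\le2n^{1/3}$, this is at least $\frac1{50}\min\{\varepsilon_\mu,n^{-1/3}\}$. ∎

## Appendix E. Lower bounds for the other losses

All outcomes in this appendix are Bernoulli with the stated means.

### E.1 Proof of Proposition 4.1

**Part (i).** Let $X$ be uniform on $\{0,1\}$ and $e=e^0=1/2$. Take $\mu_1(x)=x$ and $\mu_0=0$, while $\mu_1^0=0$ and $\mu_0^0(x)=ax$. Here $0<a<\min\{1,\kappa\sinh(1/\kappa)-1\}$.

We have $\sigma(z)-\frac12=\sigma'(z)\sinh z$. The mean pseudo label of the pair $(1,0)$ is therefore

$$\frac12+\sigma'(1/\kappa)\Big(\sinh(1/\kappa)-\frac{1+a}\kappa\Big)>\frac12 .$$

The pair $(0,1)$ has the complementary mean label. So the loss strictly prefers $g(x)=x$ to $g(x)=-x$, although $\tau(x)=-ax$.

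**Part (ii).** Let $X$ be uniform on the points $(0,0)$, $(a,-a)$, $(\frac14,\frac12)$ and $(1,1)$, with effects $0$, $a$, $\frac12$ and $1$. For $0<a<1/4$, the first coordinate is order-preserving.

At $\eta^0$, the loss of the score $\theta^\top x$ is

$$\frac1{16}\sum_{i,j}\ell\Big(\sigma\big(\theta^\top(x_i-x_j)\big),\ \sigma\big((\tau(x_i)-\tau(x_j))/\kappa\big)\Big).$$

This is convex in $\theta$ and continuous in $(\theta,a)$. At $a=0$, its unique minimizer is $(0,1/\kappa)$, the only vector that reproduces every label. By convexity, minimizers exist for small $a$ and converge to this point as $a\to0$. For small $a>0$ they satisfy $\theta_1<\theta_2$, so they rank the second point below the first. ∎

### E.2 Proof of Theorem 5.1

Let $k=\lfloor1/(2\sqrt{\varepsilon_e\varepsilon_\mu})\rfloor+1$, and cut $[0,1]$ into $N=4k+2$ equal cells. For an ordering $\pi$ of the cells, let $g_\pi(x)$ be the rank of the cell that contains $x$. If $\mathbb E[\phi_\eta\mid X]$ is constant on cells, with values $v\in\mathbb R^N$, the loss of $g_\pi$ is an affine function $L_\pi(v)$, up to a term free of $\pi$.

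**Adjacent swaps.** Suppose cell $i$ is directly above cell $j$ in $\pi$, and let $\pi'$ exchange them. By order-consistency, $L_{\pi'}-L_\pi$ is positive on the vectors in $(0,1)^N$ that are strictly ordered as $\pi$. It is negative on those strictly ordered as $\pi'$. It therefore vanishes on their common boundary, which contains a relatively open part of the hyperplane $v_i=v_j$. Hence

$$L_{\pi'}(v)-L_\pi(v)=\gamma\,(v_i-v_j)\qquad\text{for all }v\in\mathbb R^N,\tag{9}$$

where $\gamma>0$ depends on the swap. Fix $(\pi,\pi',i,j)$ with the smallest such coefficient, and call it $\gamma_*$.

**Construction.** Let $\tau=1/2$ on cell $i$ and on the cells above it in $\pi$, and let $\tau=0$ elsewhere. Then $R(g_\pi)=0$.

At least $2k$ cells lie on one side of the pair $\{i,j\}$. Take $2k$ consecutive cells on that side. Call the upper $k$ of them $A$ and the lower $k$ of them $B$. The CATE is constant on $A\cup B$. Set

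$$\mu_0=\mu_0^0=0,\qquad \mu_1^0=\tau,\qquad \mu_1=\tau+\varepsilon_\mu\mathbf 1_B,\qquad e=\tfrac12,\qquad e^0=\tfrac12-\varepsilon_e .$$

By (2), $v=\tau+2\varepsilon_e\varepsilon_\mu\mathbf 1_B$.

**Comparison.** Obtain $\pi''$ from $\pi'$ by moving $B$ above $A$. This takes $k^2$ adjacent swaps, each of which lifts a cell of $B$ over a cell of $A$. By (9) and the minimality of $\gamma_*$,

$$L_{\pi''}(v)-L_\pi(v)\le\gamma_*\Big(\frac12-2k^2\varepsilon_e\varepsilon_\mu\Big)<0 .$$

At the budget $q=\mathbb P(\tau=1/2)$, the score $g_{\pi''}$ treats cell $j$ in place of cell $i$. Its regret is $1/(2N)$. Finally,

$$N\le\frac2{\sqrt{\varepsilon_e\varepsilon_\mu}}+6\le\frac{3.5}{\sqrt{\varepsilon_e\varepsilon_\mu}} .$$

The claim holds with $g=g_\pi$ and $g'=g_{\pi''}$. ∎

### E.3 Proof of Proposition 5.2

Put $p=32\varepsilon^2\le1/2$ and $a=\sqrt p/8$. Let $X$ take the values $1,2,3,4$ with probabilities $\frac{1-p}2,\frac{1-p}2,\frac p2,\frac p2$. Let $\mu_0^0=0$ and $\tau=(0,a,\frac12,\frac12)$.

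Take $e=1/2$, and let the nuisances be exact except at $x=3$. There, let $e^0=1/4$ and $\mu_1=\mu_1^0+1/4$. Both errors equal $\frac14\sqrt{p/2}=\varepsilon$, and $\tau+b_\eta=(0,a,\frac58,\frac12)$.

Up to a constant, $\mathcal L^{\rm iso}(g,\eta)$ is the squared $L_2$ distance from this vector to $K_g$. For the correct ordering $1<2<3<4$, that distance is $p/256$. For the ordering $2<1<4<3$, it is $(1-p)a^2/4=(1-p)p/256$, which is smaller. The second ordering has ranking error $(1-p)a/2\ge\sqrt p/32\ge\varepsilon/6$. ∎
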